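# On the Limits of Two Dimensional Metric Learning from Class Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two dimensional metric learning (2DML) describes a metric on $d\times d$ matrices by $O(d^2)$ parameters, where vectorization uses $\Theta(d^4)$. We ask how many class-labeled instances this saves, in the worst case over noise-free problems. With two classes, the vectorized model needs $\Theta(d^2)$ instances. 2DML needs $O(d\log d)$ if one factor is frozen, if the ranks are bounded, or if the relative margin is constant. We construct an example showing that this rate fails for the full model: every learner needs $\Omega(d^{3/2})$ instances, even when both factors have condition number at most 3. A variant with inverse-polynomial margin needs $\Omega(d^{3/2-\varepsilon})$. The saving is therefore at most $O(\sqrt d)$.

The construction is tight in two further regimes. With $d\le C\le d^2$ classes, the capacity (Natarajan dimension) of 2DML is $\Theta(d^2)$, and the saving is $C^{1-o(1)}$. With two classes and stacks of $d$ matrices, the capacity is $\Theta(d^2)$, although either factor alone has capacity $O(d\log d)$. For two classes and single matrices, the exact exponent remains between $3/2$ and $2$.

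**Index Terms**—Two dimensional learning, metric learning, sample complexity, lower bounds, shattering.

## 1 Introduction

Supervised metric learning looks for a distance under which instances of one class are close and instances of different classes are far apart. For $d\times d$ matrices, the classical approach learns a Mahalanobis metric on the vectorized data. Two dimensional metric learning (2DML) instead learns a metric $U$ for the rows and a metric $V$ for the columns.

Wu et al. [19] give two statistical arguments for 2DML. The vectorized model has about $d^2$ times as many parameters, and its Rademacher complexity has a larger upper bound. Neither argument shows how large the benefit can be, since that requires a lower bound for 2DML.

We study this question in the data model of [19], where one samples instances with class labels and forms the pairs afterwards. Counting parameters can mislead here, because $N$ binary labels impose about $N^2$ constraints. Indeed, on noise-free problems with two classes, the vectorized model needs only $\Theta(d^2)$ instances, the square root of its number of parameters. One may therefore hope that 2DML needs only about $d$. Three restrictions support this hope, since each makes $O(d\log d)$ instances sufficient:

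1. One factor is frozen, as in each half-step of the alternating algorithm of [19].
2. Both factors have bounded rank, as after the rank-one correction of [19].
3. Between-class distances exceed within-class distances by a constant factor.

Our main contribution is an example that refutes the hope. We construct $\Omega(d^{3/2})$ matrices such that every division into two classes is perfectly clustered by some two dimensional metric. The example uses the interaction of the two factors: $U$ supplies the label of one instance, $V$ supplies the label of the other, and the metric multiplies them.

Our second contribution extends the example to many classes and to stacks of matrices, such as short videos, until it meets the upper bound $O(d^2)$. Together with a construction for vectorized metrics, this determines the benefit of 2DML up to a subpolynomial factor when the number of classes is between $d$ and $d^2$.

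## 2 The Capacity of Two Dimensional Metric Learning

### 2.1 Problem Setup

We write $[k]=\{1,\dots,k\}$ and assume $d\ge18$. An instance is a stack $X=(X^1,\dots,X^F)$ of real $d\times d$ matrices, called frames. The setting of [19] is $F=1$. For positive semidefinite $U,V$, put

$$h_{U,V}(X,X')=\sum_{e=1}^F\operatorname{Tr}\big((X^e-X'^e)^\top U(X^e-X'^e)V\big).\tag{1}$$

Let $\mathcal H_2^F$ be the class of these functions, and let $\mathcal H_2=\mathcal H_2^1$. Let $\mathcal H_1$ be the class of squared Mahalanobis distances on $\mathbb R^{d^2}$. There are $C\ge2$ classes. When $C=2$, we write the labels as $\pm1$.

**Definition 1 (Separation).** A function $h$ *separates* a labeled set if, for some $\theta>0$, we have $h<\theta$ on all pairs with equal labels and $h>\theta$ on all other pairs. It does so with *margin* $\gamma>0$ if the latter pairs satisfy $h\ge(1+\gamma)\theta$. A distribution is *noise-free* for $\mathcal H$ if some $h\in\mathcal H$ separates its support.

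A separating metric classifies every pair correctly and satisfies every triplet constraint formed from the labels.

**Definition 2 (Capacity).** Give each of $n$ instances a list of two distinct classes. The instances are *shattered* if each of the $2^n$ labelings chosen from these lists is separated by some $h\in\mathcal H$. The *capacity* $\kappa_C(\mathcal H)$ is the largest $n$ for which this is possible.

This is the Natarajan dimension of a partial concept class in the sense of [3]. It governs the sample complexity in the usual way.

**Proposition 1.** *Let $\kappa=\kappa_C(\mathcal H)$. Every learner given $N\le\kappa/2$ labeled instances has expected classification error at least $1/4$ on some noise-free distribution. Conversely, some learner has expected error $O(\kappa\log C/N)$ on every noise-free distribution.*

The learner may output any classifier and use any amount of time. Proofs not given in this section are in the appendices.

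### 2.2 Theory

We first record the upper bounds against which our examples should be measured. They follow from standard tools.

**Theorem 1.**

*(a) $\kappa_C(\mathcal H_1)\le(C-1)(d^2+1)$, with equality for $C=2$.*

*(b) $\kappa_C(\mathcal H_2^F)=O(d^2+C)$ for every $F$.*

*(c) For $C=2$ and every $F$, the capacity is $O(rd)$ if $U$ and $V$ have rank at most $r$. It is $O(d\log d)$ if one factor is fixed.*

*(d) For $C=2$ and $F=1$, at most $O((1+1/\gamma)\,d\log d)$ instances can be shattered by $\mathcal H_2$ with margin $\gamma$.*

Our main result shows that the unrestricted model is polynomially richer than (c) and (d) suggest.

**Theorem 2.** *For all $C\ge2$ and $F\ge1$,*

$$\kappa_C(\mathcal H_2^F)=\Omega\Big(\min\big\{d^{3/2}\sqrt{CF},\ d^2\big\}\Big).$$

*For two classes and single matrices, $\kappa_2(\mathcal H_2)\ge\lfloor\sqrt{d/6}\rfloor^3$. These bounds hold even if all eigenvalues of $U$ and $V$ must lie in $[1/2,3/2]$.*

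The margin in this construction can be exponentially small. By Theorem 1(d), for two classes and single matrices it must be at least polynomially small. Polynomially small is enough, at an arbitrarily small cost in the exponent.

**Theorem 3.** *For every $\varepsilon>0$ there is $K$ such that, for all large $d$, the class $\mathcal H_2$ shatters at least $d^{3/2-\varepsilon}$ matrices with two classes and margin $d^{-K}$. The eigenvalues of $U$ and $V$ can again be kept in $[1/2,3/2]$.*

To determine the benefit with many classes, we also need a lower bound for the vectorized model.

**Theorem 4.** *If $d\le C\le d^2$, then $\kappa_C(\mathcal H_1)\ge Cd^2e^{-O(\sqrt{\log C})}$.*

Theorems 1, 2 and 4 immediately give the following.

**Corollary 1.** *The benefit $\kappa_C(\mathcal H_1)/\kappa_C(\mathcal H_2)$ is $O(\sqrt{Cd})$ for $2\le C\le d$. For $d\le C\le d^2$, it lies between $Ce^{-O(\sqrt{\log C})}$ and $O(C)$. Moreover, $\kappa_C(\mathcal H_2^F)=\Theta(d^2)$ whenever $CF\ge d$ and $C\le d^2$.*

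TABLE 1. Capacities for single $d\times d$ matrices.

| Classes | Vectorized | 2DML | Benefit |
|---|---|---|---|
| $C=2$ | $d^2+1$ | $\Omega(d^{3/2})$ | $O(\sqrt d)$ |
| $2\le C\le d$ | $O(Cd^2)$ | $\Omega(d^{3/2}\sqrt C)$ | $O(\sqrt{Cd})$ |
| $d\le C\le d^2$ | $C^{1-o(1)}d^2$ | $\Theta(d^2)$ | $C^{1-o(1)}$ |

**Remark 1.** These results are consistent with the norm-based bounds of [6], [19], which weaken as the margin shrinks. By Proposition 1, no other analysis or algorithm can give a margin-free guarantee for 2DML with $o(d^{3/2})$ labeled instances.

Earlier lower bounds for metric learning concern vector data with sampled pairs [16] or triplets [10], or embeddings of a finite set with sampled tuples [2]. The bound of [15] concerns low-rank logistic regression on matrices. Here the pair labels must all come from one labeling of the instances, and all pairs must be correct at once. Placing a vector problem in one column gives $\kappa_2(\mathcal H_2)\ge d+1$. We know of no earlier superlinear bound.

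Our construction borrows two ideas. Quadratic exponents that isolate one term of a sum go back to Behrend [4] and to Strassen's degeneration of matrix multiplication [14]; see [17] for other tensor networks. Letting one index carry the difference of two others is the basic device of network coding [1].

### 2.3 Construction

The matrix $U$ has room for about $d^2$ labels. The difficulty is to read them. In the cross term between two instances, the first selects a row of $U$ and the second selects a column. Each instance therefore seems able to address only $d$ labels. We overcome this by adding up many entries, with weights that make the wanted one dominate.

#### 2.3.1 From kernels to metrics

Let $\alpha,\beta$ range over a finite set of points, and let $y$ range over its sign vectors. A *kernel of width $w$* is a family of functions

$$G_y(\alpha,\beta)=\sum_{e,q,r,s,p}P_\alpha^e(q,p)\,A_y(q,r)\,Q_\beta^e(r,s)\,B_y(p,s),\tag{2}$$

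where $e$ takes at most $F$ values and all matrices are $w\times w$. Only $A_y$ and $B_y$ depend on $y$. Smaller matrices are padded with zeros. A linear combination of kernels is a kernel, by using block diagonal matrices, and the widths add. Write

$$\nabla G(\alpha,\beta)=G(\alpha,\alpha)+G(\beta,\beta)-G(\alpha,\beta)-G(\beta,\alpha).$$

**Lemma 1.** *Let $G_y$ be a kernel of width $w$ on at most $w^2$ points, and let $E$ be a fixed symmetric matrix on these points with zero diagonal. Suppose that $T\ge1$ bounds the absolute values of the entries of $E$ and of the matrices in (2). If $d\ge3w$, there are instances $X_\alpha$ and factors $U_y,V_y$ with eigenvalues in $[1/2,3/2]$ such that*

$$h_{U_y,V_y}(X_\alpha,X_\beta)=\tau+E(\alpha,\beta)+\nabla G_y(\alpha,\beta)\qquad(\alpha\ne\beta),$$

*where $\tau=17Fw^6T^4$.*

*Proof.* We may assume $d=3w$, since we can pad instances with zeros and factors with an identity block. Put $\rho=2wT$ and

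$$X_\alpha^e=\operatorname{diag}\Big(\tfrac{\rho}{\sqrt2}P_\alpha^e,\ \tfrac{\rho}{\sqrt2}Q_\alpha^e,\ Z_\alpha^e\Big),\qquad U_y=I+\frac1\rho\begin{pmatrix}0&A_y&0\\A_y^\top&0&0\\0&0&0\end{pmatrix},$$

with $Z_\alpha^e$ chosen below. Define $V_y$ from $B_y$ in the same way. The eigenvalue claim holds because $\|A_y\|_2,\|B_y\|_2\le wT$.

We have $\operatorname{Tr}(D^\top UDV)=\sum D(q,p)U(q,r)D(r,s)V(p,s)$. Take $D=X^e_\alpha-X^e_\beta$ and sum over $e$. The terms in which both entries of $D$ lie in the same block give the squared Euclidean distance. The block pairs $(1,2)$ and $(2,1)$ each give $\nabla G_y/2$, and the other terms vanish. Hence

$$h_{U_y,V_y}(X_\alpha,X_\beta)=\|X_\alpha-X_\beta\|^2+\nabla G_y(\alpha,\beta).$$

Now let

$$W(\alpha,\beta)=E(\alpha,\beta)-\tfrac{\rho^2}{2}\big(\|P_\alpha-P_\beta\|^2+\|Q_\alpha-Q_\beta\|^2\big).$$

This matrix has zero diagonal and entries of absolute value at most $17Fw^4T^4$, so $\|W\|_2\le\tau$. Thus $(\tau I-W)/2$ is the Gram matrix of some vectors in $\mathbb R^{w^2}$. Reshape these into the blocks $Z_\alpha^1$, and set $Z_\alpha^e=0$ for $e>1$. Then $\|Z_\alpha-Z_\beta\|^2=\tau+W(\alpha,\beta)$, which gives $\|X_\alpha-X_\beta\|^2=\tau+E(\alpha,\beta)$. ∎

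#### 2.3.2 Routers

It remains to find a narrow kernel whose sign at $(i,j)$ is $y_iy_j$. We specify its entries through their exponents.

**Definition 3 (Router).** A *router* on a finite set $\mathcal I$ consists of:

- finite ranges for the indices $e,q,r,s,p$;
- scores $\pi_i(e,q,p)$, $\pi'_j(e,r,s)$, $\sigma(q,r)$ and $\sigma'(p,s)$ in $\mathbb R\cup\{-\infty\}$, for $i,j\in\mathcal I$;
- addresses $a(q,r)$ and $a'(p,s)$ in $\mathcal I$.

For a pair $(i,j)$, the score of a tuple $(e,q,r,s,p)$ is the sum of the four scores. We require that each pair has a *main tuple* such that:

1. its addresses are $a=i$ and $a'=j$;
2. its score $\omega(i,j)$ is nonnegative, and is zero if $i=j$;
3. every other tuple has score at most $\omega(i,j)-1$.

The router has *width* $w$ and *$F$ frames* if each of $q,r,s,p$ takes at most $w$ values and $e$ takes at most $F$ values.

Since $a$ is onto, $|\mathcal I|\le w^2$. The *product* of two routers is formed by taking Cartesian products of all sets and addresses and adding the scores. It is again a router, whose main tuples are the pairs of main tuples.

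**Lemma 2.** *Given a router of width $w$ with $F$ frames, and $d\ge3w$, the class $\mathcal H_2^F$ shatters $|\mathcal I|$ instances with two classes.*

*Proof.* Put $\lambda=4Fw^4$, with $\lambda^{-\infty}=0$. In (2), take entrywise

$$P_i=\lambda^{\pi_i},\qquad Q_j=\lambda^{\pi'_j},\qquad A_y=\lambda^{\sigma}y_a,\qquad B_y=\lambda^{\sigma'}y_{a'}.$$

There are at most $Fw^4$ tuples, so

$$G_y(i,j)=\lambda^{\omega(i,j)}(y_iy_j+\xi_{ij}),\qquad|\xi_{ij}|\le1/4.$$

In particular, $G_y(i,i)\in[3/4,5/4]$ and $y_iy_jG_y(i,j)\ge3/4$. Therefore

$$\nabla G_y(i,j)\le1\ \text{ if }y_i=y_j,\qquad\nabla G_y(i,j)\ge3\ \text{ otherwise}.\tag{3}$$

Apply Lemma 1 with $E=0$ and take $\theta=\tau+2$. The margin is at least $1/(\tau+2)$. ∎

#### 2.3.3 Two classes

Let $\mathcal J$ be a set of $k$ points in a Euclidean space, at mutual distances at least 1. Put $k'=|\mathcal J-\mathcal J|\ge k$. We define three routers on $\mathcal J$. Indices that are not mentioned take a single value. Unspecified values of $\pi,\pi'$ are $-\infty$, and unspecified values of $\sigma,\sigma'$ are 0. An address that falls outside $\mathcal J$ is replaced by any element of $\mathcal J$.

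*Router 1.* Let $q,s\in\mathcal J$. Put $\pi_i=0$ if $q=i$, and $\pi'_j=0$ if $s=j$. The addresses are $a=q$ and $a'=s$. For each pair, exactly one tuple has finite score, and it is a main tuple.

*Router 2.* Let $q\in\mathcal J-\mathcal J$ and $r,p\in\mathcal J$. Put

$$\pi_i=|i|^2-|p|^2\ \text{ if }q=p-i,\qquad\pi'_j=0\ \text{ if }r=j,\qquad\sigma=2\langle q,r\rangle.$$

The addresses are $a=r-q$ and $a'=p$. For each $p$ there is one tuple of finite score, and this score is

$$|i|^2-|p|^2+2\langle p-i,j\rangle=|i-j|^2-|p-j|^2.\tag{4}$$

The choice $p=j$ wins by at least 1. Its addresses are $a=j-(j-i)=i$ and $a'=j$, so it is a main tuple.

In effect, instance $i$ tries every guess $p$ for $j$, and the weights in $U$ select the correct guess. The factor $V$ then reads $y_j$ without using the index $s$.

*Router 3.* This is the mirror image of Router 2. Let $s\in\mathcal J-\mathcal J$ and $r,p\in\mathcal J$. Put $\pi'_j=|j|^2-|r|^2$ if $s=r-j$, put $\pi_i=0$ if $p=i$, and put $\sigma'=2\langle s,p\rangle$. The addresses are $a=r$ and $a'=p-s$. The finite scores are $|i-j|^2-|r-i|^2$, and $r=i$ gives a main tuple.

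Each router leaves some index unused, so their product is narrower than the product of their widths.

TABLE 2. Sizes of the index ranges.

| Router | Points | $q$ | $r$ | $s$ | $p$ |
|---|---|---|---|---|---|
| 1 | $k$ | $k$ | $1$ | $k$ | $1$ |
| 2 | $k$ | $k'$ | $k$ | $1$ | $k$ |
| 3 | $k$ | $1$ | $k$ | $k'$ | $k$ |
| Product | $k^3$ | $kk'$ | $k^2$ | $kk'$ | $k^2$ |

For $\mathcal J=[k]$, the product has width $2k^2$. Lemma 2 now gives $\kappa_2(\mathcal H_2)\ge k^3$ whenever $d\ge6k^2$. This proves the explicit bound in Theorem 2.

#### 2.3.4 Several frames

*Router 4.* The points are $i=(i_1,i_2)\in[f]^2$. Let $q,r,s,p\in[f]$, and let $e$ be an integer with $|e|<f$. Put

$$\pi_i=-2ei_2-e^2\ \text{ if }(q,p)=(i_1,i_2+e),\qquad\pi'_j=2ej_2\ \text{ if }(s,r)=(j_1,j_2-e).$$

The addresses are $a=(q,r)$ and $a'=(s,p)$. For each $e$ there is at most one tuple of finite score, and this score is $(j_2-i_2)^2-(e-j_2+i_2)^2$. The choice $e=j_2-i_2$ gives $p=j_2$ and $r=i_2$, so it is a main tuple.

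With $\mathcal J=[k]$, the product of all four routers has

$$|\mathcal I|=f^2k^3,\qquad\text{width }w=2fk^2,\qquad 2f-1\text{ frames}.\tag{5}$$

#### 2.3.5 Several classes

Take the router (5) and an integer $b\le C/2$. The points are now $\alpha=(g,i)$, with a *group* $g=(g_1,g_2)\in[b]^2$ and $i\in\mathcal I$. The class of $\alpha$ is $g_1$ if $y_\alpha=1$, and $b+g_2$ if $y_\alpha=-1$. Write $\beta=(g',j)$. We combine three kernels, each of width $bw$.

The kernel $G^0$ handles pairs in one group. In the kernel of Lemma 2, append a coordinate in $[b]$ to each of the four matrix indices. Let $P_\alpha$ vanish unless the new coordinates of $q,p$ are $g_1,g_2$. Let $Q_\beta$ vanish unless those of $s,r$ are $g'_1,g'_2$. The matrix $A_y$ reads its label in the group named by the new coordinates of $(q,r)$, and $B_y$ reads in the group named by those of $(s,p)$. If $g=g'$, both read in group $g$, so $\nabla G^0$ satisfies (3).

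The second kernel is $G^1(\alpha,\beta)=y_\alpha\mathbf 1[g_1=g'_1]$. To write it in the form (2), encode $i$ injectively as $(i',i'')\in[w]^2$ and use one frame. Let $P_\alpha$ have a single entry 1, at $q=(g_2,i')$ and $p=(g_1,i'')$. Let $A_y$ hold $y_\alpha$ at that same position. Let $Q_\beta$ be the diagonal projection onto $\{g'_1\}\times[w]$, and let $B_y=I$. The third kernel, $G^2(\alpha,\beta)=y_\alpha\mathbf 1[g_2=g'_2]$, is obtained in the same way. For $l=1,2$,

$$\nabla G^l(\alpha,\beta)=(y_\alpha+y_\beta)\,\mathbf 1[g_l\ne g'_l].$$

Let $\Lambda=3+\max_{y,\alpha,\beta}|\nabla G^0|$, and put

$$G=G^0+\Lambda(G^1-G^2),\qquad E=\Lambda\,\mathbf 1[g\ne g'].$$

Then

$$E+\nabla G=\nabla G^0+\begin{cases}0&g=g',\\\Lambda(1-y_\alpha-y_\beta)&g_1=g'_1,\ g_2\ne g'_2,\\\Lambda(1+y_\alpha+y_\beta)&g_1\ne g'_1,\ g_2=g'_2,\\\Lambda&\text{otherwise}.\end{cases}$$

For $g\ne g'$, the added term is $-\Lambda$ if the classes agree and at least $\Lambda$ if they differ. In every case, $E+\nabla G$ is thus at most 1 for equal classes and at least 3 for different classes. By Lemma 1, we shatter $b^2f^2k^3$ instances whenever $d\ge18bfk^2$ and $F\ge2f-1$.

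Finally, choose

$$b=\min\{\lfloor C/2\rfloor,\lfloor d/18\rfloor\},\qquad f=\min\{\lceil F/2\rceil,\lfloor d/(18b)\rfloor\},\qquad k=\big\lfloor\sqrt{d/(18bf)}\big\rfloor.$$

Then $k\ge1$ and $bf=\Omega(\min\{CF,d\})$. The number of instances is $\Omega(d^{3/2}\sqrt{bf})$, which completes the proof of Theorem 2. ∎

### 2.4 Polynomial Margin

The exponents in (4) are as large as the squared diameter of $\mathcal J$. To prove Theorem 3, we replace the interval by a set of bounded diameter in high dimension.

Fix an integer $L>5$. Let $\mathcal J$ be a maximal subset of $t^{-1/2}[L]^t$ with mutual distances at least 1. The number of vectors in $\mathbb Z^t$ of squared length below $t$ is at most

$$e^t\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^t<5^t.$$

Hence $(L/5)^t\le k\le k'\le(2L)^t$. The product of Routers 1–3 has width $w=(2L)^{2t}$. Choose the largest $t$ with $3w\le d$. Lemma 2 shatters at least

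$$(L/5)^{3t}=\Omega_L\Big(d^{\frac32\cdot\frac{\log(L/5)}{\log(2L)}}\Big)$$

instances, and the exponent exceeds $3/2-\varepsilon$ for large $L$.

All points of $\mathcal J$ have norm at most $L$, so all finite scores are $O(L^2)$. We may therefore take $T=\lambda^{O(L^2)}=d^{O(L^2)}$ in Lemma 1. The margin is at least $1/(\tau+2)=d^{-O(L^2)}$. ∎

### 2.5 Optimality among Routers

The router (5) has the largest possible number of points, up to a constant.

**Proposition 2.** *Every router of width $w$ with $F$ frames satisfies $|\mathcal I|\le w^{3/2}\sqrt F$.*

*Proof.* Fix $i$, and let $n_i$ be the number of values $q$ such that $a(q,r)=i$ for some $r$. In the main tuple of $(i,j)$, the index $p$ is the unique maximizer of $\pi_i(e,q,p)+\sigma'(p,s)$. Thus $(e,q,s)$ determines $p$, and hence also $j=a'(p,s)$. It follows that $|\mathcal I|\le Fn_iw$. Summing over $i$ and using $\sum_in_i\le w^2$ gives $|\mathcal I|^2\le Fw^3$. ∎

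Proposition 2 concerns routers only and is not an upper bound on the capacity.

## 3 Conclusion

On worst-case noise-free problems with class labels, the parameter ratio $d^2$ can greatly overstate the benefit of 2DML. The benefit is at most $O(\sqrt d)$ for two classes, and it is $C^{1-o(1)}$ for $d\le C\le d^2$ classes. Learning both factors is also polynomially harder than learning either one. On stacks of $d$ frames with two classes, the capacity rises from $O(d\log d)$ to $\Theta(d^2)$.

We have not determined $\kappa_2(\mathcal H_2)$, which lies between $\Omega(d^{3/2})$ and $d^2+1$. By Proposition 2, a larger exponent would require a different kind of construction. The dependence on the margin between Theorem 1(d) and Theorem 3 is also open.

## Appendix A: Proof of Proposition 1

Choose a uniformly random labeling of a shattered set of size $\kappa$ from its lists, and use the uniform distribution on the labeled set. With probability at least $1/2$, the test instance is absent from the sample. Its label is then a fair choice from its list. The average error is at least $1/4$, so some labeling attains this.

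For the converse, consider the finite class of all separable labelings of the training instances and the test instance. It contains the true labeling and has Natarajan dimension at most $\kappa$. Its Pollard dimension is therefore $O(\kappa\log C)$ [5]. The one-inclusion predictor has leave-one-out error at most this dimension divided by $N+1$ [9], [12]. Exchangeability gives the claim. ∎

## Appendix B: Proof of Theorem 1

We use Warren's bound [18] in the form given in [8]: $m\ge p$ polynomials of degree at most $k$ in $p$ real variables have at most $(8ekm/p)^p$ sign vectors in $\{-,0,+\}^m$. In particular, polynomials of bounded degree with at least $2^m$ sign vectors satisfy $m=O(p)$.

**Part (a).** Let a metric with matrix $M$ separate a labeling. For a nonempty class $c$, let $\phi_c(x)$ be the average squared distance from $x$ to the class, minus $x^\top Mx$. This function is affine. For an empty class, let $\phi_c$ be a large constant. At each instance, its own class has the strictly smallest value of $\phi_c$.

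Suppose the points $x_i$ are shattered with lists $\{c_i,c'_i\}$. Then linear functionals realize every strict sign vector on the vectors $(\mathbf e_{c_i}-\mathbf e_{c'_i})\otimes(x_i,1)$. These vectors are therefore independent, and they lie in a space of dimension $(C-1)(d^2+1)$.

For equality when $C=2$, take $d^2+1$ affinely independent points. Interpolate the labels by an affine function $\phi$, and use $h(x,x')=(\phi(x)-\phi(x'))^2$.

**Part (b) and the rank bound in (c).** In a shattered set, choose a maximal matching between classes and instances that list them. Give each matched instance its matched class. At most $C$ instances are matched, and by maximality both classes of every other instance are matched.

The label of an unmatched instance is then determined by the sign of $h-\theta$ on one fixed pair. This is a quadratic polynomial in the $O(d^2)$ variables $(U,V,\theta)$, so there are $O(d^2)$ unmatched instances. If the ranks are at most $r$, write $U=L^\top L$ and $V=R^\top R$. The polynomials then have degree 4 in $2rd+1$ variables.

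**One fixed factor.** Now $\theta-h$ is linear in $p=d^2+1$ parameters. If $n\ge3$ instances are shattered, there are $m=\binom n2$ vectors $v_{ij}\in\mathbb R^p$ such that, for every $y$, some linear functional has sign $y_iy_j$ on every $v_{ij}$. Suppose that $m\ge e^2p\ln^2m$.

A small perturbation puts the vectors in general position and preserves these finitely many strict inequalities. Forster's theorem [7] states that $m\ge p$ vectors in general position can be turned, by an invertible linear map and positive rescalings, into unit vectors with $\sum v_{ij}v_{ij}^\top=(m/p)I$. Do so, and put

$$g_{ij}(y)=\frac pm\sum_{k<l}y_ky_l\langle v_{kl},v_{ij}\rangle.$$

Then

$$\sum_{i<j}\big(y_iy_j-g_{ij}(y)\big)v_{ij}=0.\tag{6}$$

For uniform $y$, we have $\mathbb E g_{ij}^2=p/m$. A polynomial $g$ of degree two in independent signs satisfies $\|g\|_t\le(t-1)\|g\|_2$ for $t\ge2$ [11, Theorem 9.21]. With $t=1+\ln m$, Markov's inequality gives $\Pr[|g_{ij}|\ge1]\le e^{-t}<1/m$.

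For some $y$, every coefficient in (6) thus has sign $y_iy_j$. The functional for this $y$ is positive on the left side of (6), a contradiction. Hence $m<e^2p\ln^2m$, and $n=O(d\log d)$.

**Part (d).** Suppose $2n$ instances are shattered with margin $\gamma$. By (a), $n\le d^2$. Put $D_k=X_{2k-1}-X_{2k}$. For $y\in\{\pm1\}^n$, label these two instances $y_k$ and $-y_k$. Let $\|\cdot\|$ be the seminorm of a separating metric, scaled so that $\theta=1$.

The class means differ by $\Delta=\frac1n\sum_k y_kD_k$. The class variances $\nu_\pm$ are at most $1/2$. The average squared distance between the classes is $\|\Delta\|^2+\nu_++\nu_-\ge1+\gamma$, so $\|\Delta\|^2\ge\gamma$. Hence

$$\frac1n\sum_k\|D_k\|^2\le\|\Delta\|^2+2(\nu_++\nu_-)\le(1+2/\gamma)\|\Delta\|^2.$$

The form $\|D\|^2$ is a sum of forms $(u^\top Dv)^2$. One of these satisfies the inequality between the outer terms and does not vanish on all $D_k$. After rescaling $u$, the vector $z=(u^\top D_kv)_k$ has unit length and

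$$\langle y,z\rangle\ge t:=\sqrt{n/(1+2/\gamma)}.$$

Round the coordinates of $z$ toward zero to multiples of $1/n$. The result $\tilde z$ has length at most 1 and satisfies $\langle y,\tilde z\rangle\ge t-1$. It is determined by the signs of the polynomials $u^\top D_kv-l/n$ with $|l|\le n$, in $2d$ variables. By Warren's bound, it takes at most $d^{O(d)}$ values.

Every $y$ has such a $\tilde z$. If $t>1$, Hoeffding's inequality and a union bound give $1\le d^{O(d)}e^{-(t-1)^2/2}$. Thus $t^2=O(d\log d)$. ∎

## Appendix C: Proof of Theorem 4

Lemma 1 is not available here, since there can be more points than dimensions. We use a progression-free set, in the manner of Ruzsa and Szemerédi [13].

Let $k=\lfloor C/15\rfloor$, and let $n$ be the largest power of two that is at most $\min\{k,d^2/(15k)\}$. Since $d\le C\le d^2$, we have $n=\Omega(d^2/C)$. By Behrend's theorem [4], there is $S\subseteq[k]$ of size $ke^{-O(\sqrt{\log k})}$ with no nontrivial three-term arithmetic progression.

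A *group* is a pair $(u,v)$ with $u\in[k]$ and $v-u\in S$. The points are $\alpha=(u,v,i)$, where $(u,v)$ is a group and $i\in[n]$. Their number is $k|S|n$, as required. The class of $\alpha$ is $u$ if $y_\alpha=1$, and $k+v$ if $y_\alpha=-1$. Extend $y$ by zero to triples that are not points. Call distinct points $\alpha$ and $\beta=(u',v',j)$ *adjacent* if $u=u'$ or $v=v'$. Distinct points that are not adjacent always have different classes.

**Instances.** Take a Sylvester–Hadamard matrix of order $n$, delete its all-ones column, and repeat every other column twice. The rows have length $2n-2$ and mutual inner products $-2$. Choose a prime $p\in(2k,4k]$. Define $f_\alpha\in\mathbb R^{[2n-2]\times\mathbb F_p}$ by writing row $i$ at the positions $(t,u+tv)$ and zeros elsewhere.

Two distinct groups have disjoint supports if they share $u$ or $v$. Otherwise their supports meet in at most one position. With $\mathbf e$ denoting standard basis vectors, put

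$$x_\alpha=\big(\sqrt2\,\mathbf e_u,\ \sqrt2\,\mathbf e_v,\ \tfrac12\mathbf e_{(u+v,i)},\ \tfrac12\mathbf e_{(v-u,i)},\ f_\alpha\big).$$

The dimension is at most $3k+4kn+8kn\le d^2$. All these vectors have the same length. Adjacent points have inner product exactly 2, and other distinct points have inner product at most $3/2$. So adjacent points have a common squared distance $\tau$, and the others have squared distance at least $\tau+1$.

**Metrics.** Any function of one basis index of $x_\alpha$ and one basis index of $x_\beta$ is a bilinear form in these vectors. The following are therefore bilinear forms:

$$\begin{aligned}G^0&=y(g,i)\,y(g,j),&G^1&=y(u',\,u+v-u',\,i),\\G^2&=y(u+v-v',\,v',\,i),&G^3&=\mathbf 1[u=u']+\mathbf 1[v=v'].\end{aligned}$$

Here $g$ is the pair with sum $u+v$ and difference $v'-u'$. We always have $0\le\nabla G^0\le4$. Within a group, $\nabla G^0=2-2y_\alpha y_\beta$.

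If $u=u'$, then $G^1=y_\alpha$. If $v=v'$ and $u\ne u'$, put $s=v-u$ and $s'=v'-u'$. The pair read by $G^1$ has difference $2s'-s$, which is not in $S$, so $G^1=0$. Likewise, $G^2=y_\alpha$ if $v=v'$, and $G^2=0$ if $u=u'$ and $v\ne v'$.

For $G=G^0+4(G^1-G^2)+2G^3$ and adjacent points, we obtain

$$\nabla G=\nabla G^0+\begin{cases}0&u=u',\ v=v',\\4(1-y_\alpha-y_\beta)&u=u',\ v\ne v',\\4(1+y_\alpha+y_\beta)&u\ne u',\ v=v'.\end{cases}$$

This is at most 0 for equal classes and at least 4 for different classes. For small $\delta>0$, the form $\|x-x'\|^2+\delta\,G(x-x',x-x')$ is positive definite. It separates the labeling at the threshold $\tau+2\delta$. ∎
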